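# Exact Minimax Constants for Robust Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an adversary replaces a fraction $\eta$ of $n$ samples from a distribution on $\mathbb R^d$ with covariance at most $\sigma^2I$. The mean can be estimated with confidence $1-\delta$ to an accuracy of order $\sigma(\sqrt{d/n}+\sqrt r+\sqrt\eta)$, where $r=\log(2/\delta)/n$. We determine the leading constant, jointly in $\eta$ and $r$ and in every dimension, whenever the first term is negligible. The minimax error is $(1+o(1))\,\sigma\,\Theta_d(\eta,r)$, where
$$
\Theta_d(\eta,r)^2=\inf_{1/2\le u<1}\ \frac1{1-u}\left(r+\eta\int_u^{1/u}\frac{1+1/y}{1+y/d}\,\mathrm dy\right).
$$
The formula interpolates between the Gaussian constant at $\eta=0$ and Jung's constant at $r=0$, with a phase transition in between. The upper bound is non-asymptotic and holds for every norm on $\mathbb R^d$. For an arbitrary class of functions, a single reweighting of the sample attains $\Theta_\infty$ uniformly over the class, up to its Rademacher complexity. In the Euclidean case, $\Theta_\infty$ is attained in polynomial time.

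## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from an unknown distribution $P$, and let $\mathcal F$ be a class of real functions. We wish to estimate all the means $Pf=\mathbb Ef(X_1)$ at once. An *estimate* is a map $z:\mathcal F\to\mathbb R$ with $z(-f)=-z(f)$, and its error is
$$
\|z-P\|_{\mathcal F}=\sup_{f\in\mathcal F}\,|z(f)-Pf|.
$$
The only assumption on $P$ is that, for a given $\sigma>0$,
$$
\operatorname{Var}_P(f)\le\sigma^2\qquad\forall f\in\mathcal F. \tag{1}
$$
The sample is not observed directly. An adversary who knows $P$, sees the sample and may randomize replaces at most $\eta n$ of its points. We observe the result $Y_1,\dots,Y_n$.

We assume that $0\in\mathcal F=-\mathcal F$ and that $\sup_f|f(x)|<\infty$ for each $x$. The class is either countable or as in the first example below.

**Example 1.1 (Mean Vectors).** Fix a norm on $\mathbb R^d$ and let $\mathcal F$ be its dual unit ball. A vector $z$ defines the estimate $f\mapsto f(z)$. Its error is $\|z-\mu\|$, where $\mu$ is the mean of $P$. For the Euclidean norm, (1) says that the covariance satisfies $\Sigma\preceq\sigma^2I$.

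**Example 1.2 (Risk Minimization).** Let $\mathcal F$ consist of the differences $\ell_\theta-\ell_{\theta'}$ of a family of losses. If $z$ is a probability measure, then any minimizer of the risk under $z$ has excess risk at most $\|z-P\|_{\mathcal F}$ under $P$.

### 1.1 The Minimax Radius

Fix a failure probability $\delta\in(0,1)$. With independent random signs $\varepsilon_i$, put
$$
r=\frac{\log(2/\delta)}n,\qquad R_n=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_i\big(f(X_i)-Pf\big).
$$
An error of order $R_n+\sigma\sqrt r+\sigma\sqrt\eta$ is attainable. See Lugosi and Mendelson (2019a, 2021) for the Euclidean norm, Lugosi and Mendelson (2019b) and Depersin and Lecué (2022) for general norms, and Minsker (2018) for related bounds on function classes. These results do not identify the best constants. The constants matter, since a factor of two in the error costs a factor of four in sample size or in tolerable contamination.

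We define the *minimax radius* $\mathfrak M(n,d,\eta,\delta)$ as the infimum of all $t$ for which some estimator satisfies
$$
\mathbb P\big(\|\hat\mu-\mu\|_2>t\big)\le\delta
$$
for every $P$ on $\mathbb R^d$ with $\Sigma\preceq\sigma^2I$ and every adversary. The estimator may be randomized and may depend on $\sigma$, $\eta$ and $\delta$.

### 1.2 Sources of Error

The constants in the three terms of the rate have mostly been studied one term at a time.

#### 1.2.1 Dimension

In the Euclidean case $R_n\le\sqrt{\operatorname{tr}\Sigma/n}$. Lee and Valiant (2022b) attain this term with constant one when the effective dimension is much larger than $\log^2(1/\delta)$. Aden-Ali et al. (2026) study the corresponding term for $\ell_p$ norms. Our concern is the complementary regime, in which $R_n$ is a remainder.

#### 1.2.2 Heavy Tails

On the line and without contamination, Catoni (2012) attains the Gaussian error $(1+o(1))\sigma\sqrt{2r}$. Lee and Valiant (2022a) do so without knowing $\sigma$, and Van Parys and Zwart (2026) recover the constant through convex analysis.

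In $\mathbb R^d$ one can estimate every directional mean (Catoni and Giulini, 2018) and return the center of the smallest ball containing all compatible vectors. This loses Jung's factor $J_d=\sqrt{2d/(d+1)}$, and up to a factor of two in other norms. Gupta, Hopkins and Price (2024) reduce the Euclidean factor to $(1-c)J_d$ for a small $c>0$, and leave its optimal value open.

#### 1.2.3 Contamination

Gupta, Hopkins and Price (2024) also show that with infinitely many samples the optimal error is $(1+O(\eta))J_d\,\sigma\sqrt{2\eta}$. Jung's factor is therefore necessary for contamination, although it can be improved for heavy tails. On the line, Bhatt et al. (2022) and Lee et al. (2025) analyze Catoni-type estimators and the Lee–Valiant estimator under contamination. We know of no exact joint constant in any dimension. This leads to the following question.

> *What is the smallest error attainable when heavy tails and contamination act together?*

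### 1.3 Contributions

For $d\in[0,\infty]$ and $u\in[1/2,1]$, define
$$
M_d(u)=\int_u^{1/u}\frac{1+1/y}{1+y/d}\,\mathrm dy,\qquad \Theta_d(\eta,r)^2=\inf_{1/2\le u<1}\frac{r+\eta M_d(u)}{1-u}, \tag{2}
$$
with $M_0=0$. We prove that
$$
\mathfrak M(n,d,\eta,\delta)=(1+o(1))\,\sigma\,\Theta_d(\eta,r)
$$
whenever $\delta\to0$, $\eta+r\to0$ and $d=o(n(\eta+r))$ (Corollary 3.4). No relation between $\eta$ and $r$ is required.

The upper bound holds at finite sample sizes and for every norm on $\mathbb R^d$ (Theorem 3.2). Thus the Euclidean norm has the largest leading constant among all norms of a given dimension. For any function class, we construct a probability measure on the observed points whose error is $\sigma\Theta_\infty$ plus a remainder (Theorem 3.5). A variant attains $\Theta_\infty$ in the Euclidean norm in polynomial time (Theorem 4.1).

Two tools drive the upper bounds. The first is a Chernoff bound for suprema that loses nothing in the exponent (Lemma 2.1). The second is an inequality for truncated logarithms that takes the place of Jung's theorem (Lemma 3.1).

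**Notations.** We write $P_n$ and $\hat P$ for the empirical measures of the clean and the observed sample, and $\operatorname{osc}\psi=\sup\psi-\inf\psi$. We set $\kappa(p)=p-1-\log p$. The letters $c$ and $C$ denote positive universal constants. Huber's function is
$$
H(x)=x^2\ \text{ for }|x|\le1,\qquad H(x)=2|x|-1\ \text{ for }|x|>1 .
$$
It is convex, $2$-Lipschitz and at most $x^2$.

## 2 From Scores to Estimates

This section reduces estimation to a deterministic feasibility problem, which Section 3 then solves. Proofs are in Appendix A.

### 2.1 A Uniform Chernoff Bound

Bernstein-type inequalities for empirical processes use only the variance and the range of the functions involved. The constants in (2) require the full exponential moment, which the following bound retains.

**Lemma 2.1 (Uniform Chernoff Bound).** *For every countable class $\mathcal H$ of $P$-integrable functions,*
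$$
\mathbb E\exp\Big(n\sup_{h\in\mathcal H}P_nh\Big)\le\exp\Big(n\,\mathbb E\sup_{h\in\mathcal H}(P_n-P)h\Big)\cdot\Big(\mathbb E\sup_{h\in\mathcal H}P_ne^{h}\Big)^n .
$$

For a single function this is an equality. The proof uses exchangeability within a martingale decomposition, a technique of Marchina (2019), together with an auxiliary sample.

### 2.2 Robust Scores

Fix $d\in\{1,2,\dots,\infty\}$ and write $\Theta=\Theta_d(\eta,r)$. Since $r>0$, the infimum in (2) is attained at some $u\in[1/2,1)$. We write $M_d=M_d(u)$ and set
$$
m=\frac1u-u,\qquad \beta=1+\frac1u,\qquad \tau=\frac{\beta\sigma}{\Theta}.
$$
Then
$$
m\le\tfrac32,\qquad mu=1-u^2\le\tfrac34,\qquad \frac{r+\eta M_d}{m}=\frac{\Theta^2}{\beta},\qquad 2r+2\eta\le\Theta^2\le2r+6\eta. \tag{3}
$$
The last bounds follow from $M_d(u)\ge M_1(u)=-2\log u\ge2(1-u)$ and $M_\infty(1/2)<3$.

Given a provisional estimate $z$, let $x_f=(f-z(f))/\tau$. Let $\mathcal G(z)$ be the convex hull of the functions $H(x_f)$, $f\in\mathcal F$. A *test for $f$* is a function
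$$
\psi=\min\Big\{t,\ \log\big(1+m\,[\,2x_f+H(x_f)/u+g\,]\big)\Big\},\qquad t\in\mathbb R,\quad g\in\mathcal G(z). \tag{4}
$$
Since $2x+H(x)/u\ge-u$, the argument of the logarithm is at least $u^2\ge1/4$. The *score* of $f$ is the finite number
$$
U_z(f)=\sup\big\{\hat P\psi-\eta\operatorname{osc}\psi:\ \psi\text{ is a test for }f\big\}.
$$

A large score is evidence that $Pf$ exceeds $z(f)$. The logarithm controls heavy tails, as in Catoni (2012). The truncation limits the effect of the adversary, as in Huber (1965). The term $g$ allows the test for one function to use the variance bounds of the others, and this is what avoids the loss of Jung's factor.

**Definition 2.2.** An estimate $z^+$ is a *$d$-step from $z$* if
$$
\frac{2m}{\tau}\big(z^+(f)-z(f)\big)\le U_z(f)+\eta M_d\qquad\forall f\in\mathcal F. \tag{5}
$$

We start from a crude estimate. Let $\operatorname{med}(f)$ be a median of $f(Y_1),\dots,f(Y_n)$. Let $z^0$ be a probability measure on the observed points that minimizes $\sup_f|z^0(f)-\operatorname{med}(f)|$.

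**Proposition 2.3 (Two Steps Suffice).** *Assume (1) and $\Theta\le c$. With probability at least $1-\delta$, whenever $z^1$ is a $d$-step from $z^0$ and $z^2$ is a $d$-step from $z^1$,*
$$
\|z^2-P\|_{\mathcal F}\le\sigma\Theta+C\Big(R_n+\frac{\sigma}{\sqrt n}+\sigma\Theta^3\Big).
$$

## 3 Optimal Estimators

It remains to show that steps exist for every data set. Proofs for this section are in Appendix B.

### 3.1 Finite Dimension

In the setting of Example 1.1, condition (5) asks for a point in an intersection of half-spaces. By Helly's theorem, it can fail only because of at most $d+1$ functionals with a vanishing convex combination. Chen and Cherapanamjeri (2023) use Helly's theorem in this way to construct a multivariate median.

We rule out such a configuration by giving its tests a common term $g$. The two truncation levels come from splitting $M_D=a_D+b_D$, where
$$
a_D=\int_u^{1/u}\frac{D\,\mathrm dy}{y(D+y)}=\log\frac{D+u}{u(1+uD)},\qquad b_D=\int_u^{1/u}\frac{D\,\mathrm dy}{D+y}=D\log\frac{1+uD}{u(D+u)}. \tag{6}
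$$
Both are nonnegative, increasing and concave in $D$, and $b_D\le m$.

**Lemma 3.1 (Balanced Tests).** *Let $\nu_0,\dots,\nu_k>0$ sum to one, and let $x_0,\dots,x_k\in\mathbb R$ satisfy $\sum_j\nu_jx_j=0$. Put*
$$
D_j=\frac{1-\nu_j}{\nu_j},\qquad A_j=1+m\Big[2x_j+\frac{H(x_j)}u+\sum_l\nu_lH(x_l)\Big].
$$
*Then (i) $\log A_j\ge-a_{D_j}$ for all $j$, and (ii) $\sum_j\nu_j\min\{b_{D_j},\log A_j\}\ge0$.*

The dimension enters only through the identity $\sum_j\nu_jD_j=k$. Together with Proposition 2.3, the lemma gives the following guarantee.

**Theorem 3.2 (Guarantee in Every Norm).** *Fix a norm on $\mathbb R^d$ and suppose that $\Theta_d=\Theta_d(\eta,r)\le c$. There is an estimator $\hat\mu$ such that, for every $P$ satisfying (1) and every adversary, with probability at least $1-\delta$,*
$$
\|\hat\mu-\mu\|\le\sigma\Theta_d+C\Big(R_n+\frac\sigma{\sqrt n}+\sigma\Theta_d^3\Big).
$$

In the Euclidean norm no estimator does better.

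**Theorem 3.3 (Lower Bound).** *Fix $d<\infty$. Along any sequence with $\delta\to0$ and $\eta+r\to0$,*
$$
\liminf\frac{\mathfrak M(n,d,\eta,\delta)}{\sigma\,\Theta_d(\eta,r)}\ge1 .
$$

The proof extends the simplex example of Gupta, Hopkins and Price (2024). We first pay a Kullback–Leibler cost for an atypical clean sample and then let the adversary corrupt it. This is the scheme of the efficiency proof of Bennouna, Van Parys and Lucas (2022).

**Corollary 3.4 (Exact Constant).** *Along any sequence with $\delta\to0$, $\eta+r\to0$ and $d=o(n(\eta+r))$,*
$$
\mathfrak M(n,d,\eta,\delta)=(1+o(1))\,\sigma\,\Theta_d(\eta,r).
$$

### 3.2 Function Classes

For $d=\infty$ a step can be written explicitly. Let $z$ be a probability measure on the observed points, and let $\lambda=\max\{1,m\}$. Let $\Gamma\subset\mathbb R_+^n$ be the closure of $\{(g(Y_i))_{i\le n}:g\in\mathcal G(z)\}$, which is compact and convex. Define
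$$
\gamma^\star=\arg\max_{\gamma\in\Gamma}\sum_{i=1}^n\log(1+\lambda\gamma_i),\qquad w_i=\frac1{1+\lambda\gamma_i^\star},\qquad z^+=z+\frac1n\sum_{i=1}^nw_i(\delta_{Y_i}-z). \tag{7}
$$
Since $0<w_i\le1$, the update $z^+$ is again a probability measure on the observed points.

Down-weighting the points that inflate a variance is a standard device in robust estimation (Steinhardt, Charikar and Valiant, 2018; Diakonikolas et al., 2019). The weights in (7) are those of a log-optimal portfolio (Cover and Thomas, 2006, Chapter 16), and this choice yields the sharp constant.

**Theorem 3.5 (Uniform Guarantee by Reweighting).** *Suppose that $\Theta_\infty=\Theta_\infty(\eta,r)\le c$, and let $\hat\pi$ result from applying (7) twice to $z^0$. For every $P$ satisfying (1) and every adversary, with probability at least $1-\delta$,*
$$
\sup_{f\in\mathcal F}|\hat\pi f-Pf|\le\sigma\Theta_\infty+C\Big(R_n+\frac\sigma{\sqrt n}+\sigma\Theta_\infty^3\Big).
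$$

Because $y\le2$ in (2), we have
$$
\frac{d}{d+2}\,\Theta_\infty^2\le\Theta_d^2\le\Theta_\infty^2. \tag{8}
$$
Theorem 3.3 therefore shows that $\Theta_\infty$ is the smallest leading constant valid for all classes.

### 3.3 Special Cases

The formulas below follow from the computation in Appendix B.4.

**No contamination.** We have $\Theta_d(0,r)=\sqrt{2r}$ for all $d$. This is optimal in every norm. To see this, restrict $P$ to a line, compose the estimator with a norming functional of that line, and apply Theorem 3.3 with $d=1$.

**Infinitely many samples.** We have $\Theta_d(\eta,0)=J_d\sqrt{2\eta}$, the constant of Gupta, Hopkins and Price (2024). Theorem 3.2 attains it in every norm, although Jung's theorem fails outside the Euclidean case.

**The phase transition.** The minimizer in (2) is $u=1/2$ exactly when $r\ge t_d\,\eta$, for a threshold $t_d$. In that range the two errors add in squares:
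$$
\Theta_d^2=2r+c_d\,\eta,\qquad c_d=2\log\frac{4d+2}{d+2}+2d\log\frac{2d+4}{2d+1}.
$$

| $d$ | 1 | 2 | 3 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $c_d$ | $4\log2\approx2.77$ | 3.71 | 4.20 | 5.18 | $3+4\log2\approx5.77$ |
| $t_d$ | $2-2\log 2\approx0.61$ | 0.84 | 0.99 | 1.34 | $3-2\log2\approx1.61$ |

Below the threshold, $\Theta_\infty=\sqrt\eta\,(1+\sqrt p)$, where $p\in[1,4]$ solves $\kappa(p)=r/\eta$. At the threshold $\Theta_\infty=3\sqrt\eta$, whereas adding the two separate optima would give about $3.80\sqrt\eta$.

## 4 Applications

### 4.1 Application to Polynomial-Time Estimation

The program (7) involves all directions and may be hard to solve. In the Euclidean case it can be replaced by a concave maximization over positive semidefinite matrices, with no loss in the leading constant. The proof is in Appendix C.

**Theorem 4.1 (Efficient Estimator).** *Suppose that $\Theta_\infty(\eta,r)\le c$. There is a polynomial-time estimator such that, for every $P$ on $\mathbb R^d$ with $\Sigma\preceq\sigma^2I$ and every adversary, with probability at least $1-\delta$,*
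$$
\|\hat\mu-\mu\|_2\le\sigma\Theta_\infty+C\Big(\sqrt{\frac{\operatorname{tr}\Sigma+\sigma^2}{n}}+\sigma\Theta_\infty^3\Big).
$$

By (8), this is asymptotically minimax in the regime of Corollary 3.4 when $d\to\infty$. For fixed $d$ it is within a factor $\sqrt{1+2/d}$ of the optimum.

### 4.2 Application to Risk Minimization

Apply Theorem 3.5 to the class of Example 1.2. Any minimizer of the weighted empirical risk $\theta\mapsto\hat\pi\ell_\theta$ then has excess risk at most
$$
\sigma\Theta_\infty+C\big(R_n+\sigma/\sqrt n+\sigma\Theta_\infty^3\big)
$$
with probability at least $1-\delta$. The weights are nonnegative and do not depend on $\theta$. Once they are computed, a convex learning problem therefore remains convex.

## 5 Conclusion

Formula (2) gives the joint cost of heavy tails and contamination in every Euclidean dimension, and it bounds that cost for every norm and every function class.

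The results have three limits. Our estimators take $\sigma$, $\eta$ and $\delta$ as inputs, and we do not know whether $\Theta_d$ is attainable for all $(\eta,r)$ when $\sigma$ is unknown. The constant multiplying $R_n$ is not optimized, so we make no claim of sharpness when $d$ is comparable to $n(\eta+r)$ or larger. Finally, we have no efficient implementation of the estimator of Theorem 3.2.

## A Omitted proofs of Section 2

### A.1 Proof of Lemma 2.1

By monotone convergence we may assume that $\mathcal H$ is finite. Let $X_1',\dots,X_{n-1}'$ be further independent draws from $P$. For $0\le k\le n$, put
$$
W_k=\max_{h\in\mathcal H}\Big\{\sum_{i\le k}h(X_i)+\sum_{j<n}\big(h(X_j')-Ph\big)\Big\},\qquad V_k=\mathbb E[W_k\mid X_1,\dots,X_k].
$$
Jensen's inequality gives $V_n\ge n\max_hP_nh$ and $V_0\le n\,\mathbb E\max_h(P_n-P)h$.

Let $h_k$ be the first maximizer in $W_k$, for a fixed ordering of $\mathcal H$. Then $W_k-W_{k-1}\le h_k(X_k)$. Since $W_{k-1}$ does not involve $X_k$, Jensen's inequality yields
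$$
\mathbb E\big[e^{V_k-V_{k-1}}\mid X_1,\dots,X_{k-1}\big]\le\mathbb E\big[e^{h_k(X_k)}\mid X_1,\dots,X_{k-1}\big].
$$
Given $X_1,\dots,X_{k-1}$, the maximizer $h_k$ is a symmetric function of the $n$ i.i.d. variables $X_k,X_1',\dots,X_{n-1}'$. We may therefore replace $e^{h_k(X_k)}$ by the average of $e^{h_k}$ over these $n$ variables. The right side is thus at most $\mathbb E\max_hP_ne^h$. Applying this bound for $k=n,\dots,1$ proves the lemma. ∎

### A.2 Proof of Proposition 2.3

Take $c=1/128$ and assume $R_n<\infty$. By (3), we have $1/\sqrt n\le\Theta\le1/128$ and $r,\eta\le1/50$.

For a class $\mathcal C$, let $\operatorname{Rad}(\mathcal C)=\mathbb E\sup_{v\in\mathcal C}\frac1n\sum_i\varepsilon_iv(X_i)$. We use the following standard facts (Boucheron, Lugosi and Massart, 2013, Chapter 11).

- Symmetrization: $\mathbb E\sup_{v\in\mathcal C}(P_n-P)v\le2\operatorname{Rad}(\mathcal C)$.
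- Contraction: $\operatorname{Rad}(\phi\circ\mathcal C)\le L\operatorname{Rad}(\mathcal C)$ for $L$-Lipschitz $\phi$.
- $\operatorname{Rad}$ is unchanged by convex hulls and is additive over sums of classes.

By continuity, every supremum below can be restricted to a countable subclass. Put $\rho_0=8\sigma+64R_n$ and $\rho=20\rho_0$.

**The starting point.** Let $\phi(y)=\min\{1,(2y/\rho_0-1)_+\}$, so that $\mathbf 1\{y>\rho_0\}\le\phi(y)\le\mathbf 1\{y>\rho_0/2\}$. Chebyshev's inequality, symmetrization and contraction give
$$
\mathbb E\sup_{f\in\operatorname{conv}\mathcal F}P_n\phi(f-Pf)\le\frac{4\sigma^2}{\rho_0^2}+\frac{4R_n}{\rho_0}\le\frac18 .
$$
By the bounded differences inequality, the supremum is at most $1/8+1/10<1/4$ with probability at least $1-e^{-n/50}\ge1-\delta/2$. On this event, each $f\in\operatorname{conv}\mathcal F$ exceeds $Pf+\rho_0$ at fewer than $n/4$ clean points. In particular, $|\operatorname{med}(f)-Pf|\le\rho_0$ for all $f\in\mathcal F$.

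Let $I$ be the set of uncorrupted indices. For finite $\mathcal F'\subset\mathcal F$, the minimax theorem gives
$$
\min_{\pi}\max_{f\in\mathcal F'}(\pi f-Pf)=\max_{f\in\operatorname{conv}\mathcal F'}\min_{i\in I}\big(f(X_i)-Pf\big)\le\rho_0,
$$
where $\pi$ ranges over probability measures on $\{X_i:i\in I\}$. By compactness, one such $\pi$ satisfies $\|\pi-P\|_{\mathcal F}\le\rho_0$. This $\pi$ is within $2\rho_0$ of the medians, and hence
$$
\|z^0-P\|_{\mathcal F}\le3\rho_0. \tag{9}
$$

**A uniform event.** Define the deterministic classes
$$
\mathcal X=\Big\{\frac{f-Pf+s}{\tau}:f\in\mathcal F,\ |s|\le\rho\Big\},\qquad\mathcal V=\Big\{2x+\frac{H(x)}u+g:\ x\in\mathcal X,\ g\in\operatorname{conv}H(\mathcal X)\Big\}.
$$
Then $\operatorname{Rad}(\mathcal X)\le\varrho:=(R_n+\rho/\sqrt n)/\tau$. The map $x\mapsto2x+H(x)/u$ is $6$-Lipschitz and $H$ is $2$-Lipschitz, so $\operatorname{Rad}(\mathcal V)\le8\varrho$.

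Apply Lemma 2.1 to the functions $h_v=\log(1+mv)-\log(1+mPv)$, $v\in\mathcal V$. Since $1+mv\ge1/4$ and $0\in\mathcal V$,
$$
\mathbb E\sup_v(P_n-P)h_v\le64m\varrho,\qquad \mathbb E\sup_vP_ne^{h_v}\le1+4m\,\mathbb E\sup_v(P_n-P)v\le1+64m\varrho .
$$
By Markov's inequality and $\log(1+y)\le y$, with probability at least $1-e^{-nr}=1-\delta/2$,
$$
P_n\log(1+mv)\le mPv+r+128m\varrho\qquad\forall v\in\mathcal V. \tag{10}
$$
From now on, assume that (9) and (10) hold.

**One step.** Let $z$ have error $e\le\rho$, so that every $x_f$ lies in $\mathcal X$. The bounds $H(x)\le x^2$ and $H(x+s)\le H(x)+2|s|$ give
$$
Pg\le\frac{\sigma^2+\min\{e^2,2e\tau\}}{\tau^2}\qquad\forall g\in\mathcal G(z). \tag{11}
$$
Every test satisfies $\hat P\psi-\eta\operatorname{osc}\psi\le P_n\psi$. Hence (10) and (11) imply
$$
U_z(f)\le\frac{2m}\tau\big(Pf-z(f)\big)+m\beta\,\frac{\sigma^2+\min\{e^2,2e\tau\}}{\tau^2}+r+128m\varrho .
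$$
Insert this in (5), multiply by $\tau/(2m)$, and use (3) and $\beta\le3$. Since $\mathcal F=-\mathcal F$, every $d$-step $z^+$ from $z$ satisfies
$$
\|z^+-P\|_{\mathcal F}\le\sigma\Theta+\min\Big\{\frac{\Theta e^2}{2\sigma},\,3e\Big\}+64\Big(R_n+\frac\rho{\sqrt n}\Big). \tag{12}
$$

**Two steps.** If $e\le e'+e''$ with $e',e''\ge0$, then $e\le2\max\{e',e''\}$. The minimum in (12) is then at most $2\Theta e'^2/\sigma+6e''$.

Let $e_1$ be the error of $z^1$. From (9) and (12) we get $e_1\le10\rho_0+\rho/2=\rho$. Splitting $3\rho_0=24\sigma+192R_n$ as above, we also get $e_1\le C\sigma\Theta+CR_n$. The first bound allows us to apply (12) to $z^1$. The second shows that the minimum in (12) is then at most $C(\sigma\Theta^3+R_n)$. ∎

## B Omitted proofs of Section 3

### B.1 Elementary inequalities

We use the following inequality of Delyon (2009):
$$
\log(1+\alpha+\alpha^2/3)\ge\alpha-\alpha^2/6\qquad\forall\alpha\in\mathbb R. \tag{13}
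$$
It holds because the difference vanishes at $0$ and has derivative $\alpha^3/(9+9\alpha+3\alpha^2)$. Taking $\alpha=2mx$ and using (3), we obtain
$$
\log\big(1+m(2x+x^2/u)\big)\ge m(2x-x^2)\qquad\forall x\in\mathbb R. \tag{14}
$$
Concavity of the logarithm and $\log(1+h)\ge h/(1+h)$ give
$$
\log(e^y+h)\ge\frac{y+h}{1+h}\qquad\forall y\in\mathbb R,\ h\ge0. \tag{15}
$$
Finally, every finitely supported random variable $\alpha$ with $\mathbb E\alpha\le0$ satisfies
$$
\mathbb E\log\Big(1+\alpha-\mathbb E\alpha+\frac{\alpha^2}3+\frac{\mathbb E\alpha^2}6\Big)\ge0. \tag{16}
$$
To see this, apply (13) and then (15) with $y=\alpha-\alpha^2/6$ and $h=-\mathbb Ey\ge0$.

### B.2 Proof of Lemma 3.1

If $k=0$, then $x_0=0$, $D_0=0$ and $A_0=1$, so both claims hold. Assume $k\ge1$.

**Part (i).** Write $x=x_j$, $\nu=\nu_j$ and $D=D_j$. The other coordinates have weighted mean $-x/D$. By Jensen's inequality,
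$$
\frac{A_j-1}{m}\ge2x+\frac{H(x)}u+\nu H(x)+(1-\nu)H(x/D).
$$
The right side is convex in $x$. It equals $2x+(1/u+1/D)x^2$ when $|x|\le\min\{1,D\}$. This quadratic is minimized at $x=-uD/(u+D)$, which lies in the interior of that interval and is therefore a global minimizer. Hence
$$
A_j\ge1-\frac{muD}{u+D}=\frac{u(1+uD)}{u+D}=e^{-a_D}.
$$

**Part (ii): reductions.** Replace each $x_j<-1$ by $-1$. Then multiply the positive coordinates by a common factor in $[0,1]$ that restores mean zero. The function $2x+H(x)/u$ is nonincreasing on $(-\infty,-1]$ and increasing on $[0,\infty)$, and no $H(x_j)$ increases. So no $A_j$ increases, and we may assume that $x_j\ge-1$ for all $j$.

Let $T=\{j:\log A_j<b_{D_j}\}$ and $p=\sum_{j\notin T}\nu_j$. If $x_j\ge1$, then (14) at $x=1$ gives $\log A_j\ge m\ge b_{D_j}$. Thus $|x_j|\le1$ on $T$.

If $p=1$, the claim is trivial. If $p=0$, it follows from (16) with $\alpha=2mx_j$ and from (3). Otherwise put $D=(1-p)/p$, and let $\mathbb E_T$ denote the $\nu$-weighted average over $T$. For $j\notin T$ we have $D_j\ge D$, so $b_{D_j}\ge b_D$. Let
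$$
A_*=\frac{u(D+u)}{1+uD}=e^{-b_D/D}.
$$
Since $p\,b_D+(1-p)\log A_*=0$, it suffices to prove that
$$
\mathbb E_T\log A_j\ge\log A_*. \tag{17}
$$

**Part (ii): proof of (17).** Define
$$
x_*=-\frac u{1+uD},\qquad S=\frac{uD}{1+uD},\qquad t=\frac{2mS}{A_*}.
$$
Then $A_*=1+mx_*$ and $S=-Dx_*=1+x_*/u$. Moreover $S\le A_*$ and $S\le D/(1+D)=1-p$. With (3), these bounds give
$$
\frac{A_*t^2}3\le\frac{mS}u,\qquad\frac{A_*t^2}6\le m(1-p). \tag{18}
$$
For $j\in T$, write $\xi_j=x_j-x_*$, $\bar\xi=\mathbb E_T\xi_j$ and $\zeta_j=\xi_j-\bar\xi$. The weighted mean of the coordinates outside $T$ is $-D\,\mathbb E_Tx_j=S-D\bar\xi$. By Jensen's inequality,
$$
\sum_l\nu_lH(x_l)\ge(1-p)\,\mathbb E_Tx_l^2+p\,H(S-D\bar\xi).
$$
We substitute this in $A_j$ and expand around $x_*$, distinguishing two cases. In both, the terms linear in $\bar\xi$ cancel because $1+x_*(1/u+D)=0$.

*Case $\bar\xi\le0$.* Convexity gives $H(S-D\bar\xi)\ge S^2-2SD\bar\xi$. Hence, for $j\in T$,
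$$
A_j\ge A_*+2mS\zeta_j+m\Big[\frac{\xi_j^2}u+(1-p)\,\mathbb E_T\xi_l^2\Big].
$$
Put $\alpha_j=t\xi_j$.

*Case $\bar\xi>0$.* Now $S-D\bar\xi<1$. It is also at least $-1$, being a mean of coordinates. So $H(S-D\bar\xi)=(S-D\bar\xi)^2$, and for $j\in T$,
$$
A_j\ge A_*+2mS\zeta_j+m\Big[\frac{\xi_j^2}u+D\bar\xi^2+(1-p)\,\mathbb E_T\zeta_l^2\Big].
$$
By the Cauchy–Schwarz inequality, $\xi_j^2/u+D\bar\xi^2\ge\zeta_j^2/(u+1/D)=S\zeta_j^2/u$. Put $\alpha_j=t\zeta_j$.

In both cases $\mathbb E_T\alpha_l\le0$, and (18) yields
$$
A_j\ge A_*\Big(1+\alpha_j-\mathbb E_T\alpha_l+\frac{\alpha_j^2}3+\frac{\mathbb E_T\alpha_l^2}6\Big).
$$
Inequality (16) now gives (17). ∎

### B.3 Proof of Theorem 3.2

Identify $z^0$ with its mean vector. By Proposition 2.3, it suffices to show that every $z\in\mathbb R^d$ admits a $d$-step $z^+\in\mathbb R^d$. We then choose the one of least Euclidean norm.

The conditions (5) define closed convex sets. Those corresponding to a basis of functionals and their negatives have a bounded intersection. By Helly's theorem and compactness, it suffices to satisfy any $d+1$ of the conditions.

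Suppose that some $d+1$ of them are inconsistent. By Farkas' lemma there are $k\le d$, functionals $f_0,\dots,f_k\in\mathcal F$ and positive weights $\nu_j$ summing to one such that
$$
\sum_j\nu_jf_j=0,\qquad\sum_j\nu_jU_z(f_j)+\eta M_d<0. \tag{19}
$$
Let $\psi_j$ be the test (4) for $f_j$ with $g=\sum_l\nu_lH(x_{f_l})$ and $t=b_{D_j}$. At every point of $\mathbb R^d$ we have $\sum_j\nu_jx_{f_j}=0$. Lemma 3.1 therefore gives $\operatorname{osc}\psi_j\le a_{D_j}+b_{D_j}=M_{D_j}$ and $\sum_j\nu_j\psi_j\ge0$.

The function $D\mapsto M_D$ is concave and increasing, and $\sum_j\nu_jD_j=k\le d$. Hence
$$
\sum_j\nu_jU_z(f_j)\ge\hat P\Big(\sum_j\nu_j\psi_j\Big)-\eta\sum_j\nu_jM_{D_j}\ge-\eta M_d ,
$$
which contradicts (19). ∎

### B.4 The optimality condition in (2)

For $d<\infty$ and $u\in[1/2,1]$, let
$$
p_1=e^{a_d}=\frac{d+u}{u(1+du)},\qquad p_2=e^{b_d/d}=\frac{1+du}{u(d+u)},\qquad K(u)=\kappa(p_1)+d\,\kappa(p_2).
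$$
By (6), both $p_1$ and $p_2$ decrease to $1$ as $u$ increases to $1$. Hence $K$ decreases to $0$. Differentiating (2) gives
$$
-M_d'(u)=\frac{d(d+1)(1+u)^2}{u(d+u)(1+du)}=\frac d{d+1}\big(\sqrt{p_1}+\sqrt{p_2}\big)^2 .
$$
Also $(p_1-1)+d(p_2-1)=-(1-u)M_d'(u)$, so $K=-(1-u)M_d'-M_d$. For $d=\infty$ the last identity holds with $K(u)=\kappa(u^{-2})$ and $-M_\infty'(u)=(1+1/u)^2$.

It follows that the objective in (2) has derivative $(r-\eta K(u))/(1-u)^2$. The optimal $u$ is therefore $1/2$ if $r\ge\eta K(1/2)$, and otherwise it solves $\eta K(u)=r$. When $r=0$, the infimum is the limit at $u=1$. In every case the optimal $u$ satisfies
$$
\Theta_d(\eta,r)^2=B+2r_1,\qquad\text{where}\quad B=-\eta M_d'(u),\quad r_1=r-\eta K(u)\ge0. \tag{20}
$$
The formulas of Section 3.3 follow, with $t_d=K(1/2)$ and $c_d=2M_d(1/2)$.

### B.5 Proof of Theorem 3.3

Let $s=\eta+r$, so that $s\to0$ and $ns\to\infty$. Passing to a subsequence, assume that $\eta/s\to\varphi\in[0,1]$. Fix $\epsilon\in(0,1)$ and put
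$$
(\eta_0,r_0)=(1-\epsilon)(\varphi,1-\varphi),\qquad\Theta_0=\Theta_d(\eta_0,r_0).
$$
The function $\Theta_d^2$ is an infimum of linear functions, so it is homogeneous and upper semicontinuous. Therefore
$$
\sqrt s\,\Theta_0\ge\big(\sqrt{1-\epsilon}-o(1)\big)\,\Theta_d(\eta,r). \tag{21}
$$
Let $u,p_1,p_2,B,r_1$ be the quantities in (20) for the pair $(\eta_0,r_0)$.

**The hypotheses.** Let $\omega_0,\dots,\omega_d$ be the unit vertices of a centered regular simplex. They satisfy $\sum_l\omega_l=0$ and $\sum_l\omega_l\omega_l^\top=\frac{d+1}dI$. Let $e_1,\dots,e_d$ be the standard basis, and put
$$
y_i=\frac1{\Theta_0}\sqrt{\frac{Bd}{(d+1)\eta_0p_i}}\quad(i=1,2),\qquad N=\frac{r_1(1-\epsilon^2)}{\epsilon^2}.
$$
For each $j\in\{0,\dots,d\}$ we define two laws $P_j$ and $Q_j$ on a finite set of labeled points.

| Label | Location, in units of $\sigma/\sqrt s$ | Mass under $P_j$ | Mass under $Q_j$ |
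|---|---|---|---|
| $j$ | $y_1\omega_j$ | $s\eta_0p_1$ | $s\eta_0$ |
| $l\ne j$ | $-y_2\omega_l$ | $s\eta_0p_2$ | $s\eta_0$ |
| $(k,\pm)$, $1\le k\le d$ | $\pm\epsilon e_k/\Theta_0$ | $sN(1\pm\epsilon\langle\omega_j,e_k\rangle)$ | $sN$ |

The remaining mass, which is $1-O(s)$, sits at the origin. The first two rows are omitted if $\eta_0=0$. Two labels may share a location. This is harmless, since the adversary can draw the labels from their conditional law given the data.

The second moment matrix of $P_j$ is
$$
\sigma^2\,\frac{B+2r_1(1-\epsilon^2)}{\Theta_0^2}\,I\preceq\sigma^2I,
$$
so $P_j$ is admissible. Its mean is
$$
\mu_j=\sigma\sqrt s\,\Delta\,\omega_j,\qquad\Delta=\frac{B+2r_1(1-\epsilon^2)}{\Theta_0}\ge(1-\epsilon^2)\,\Theta_0 .
$$

**The adversary.** Under hypothesis $j$, the *moved sample* is obtained by relocating all points labeled $j$ to $-y_2\omega_j\,\sigma/\sqrt s$. The adversary outputs the moved sample if at most $\eta n$ points carry that label, and otherwise changes nothing. Under $Q_j^n$ the number of such points is binomial with mean $ns\eta_0$. The budget is therefore respected with $Q_j^n$-probability $1-o(1)$.

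Under $Q_j^n$, the law of the moved sample does not depend on $j$. Every point of $\mathbb R^d$ is at distance at least $\sigma\sqrt s\Delta$ from some $\mu_j$, because its average squared distance to them is at least $\sigma^2s\Delta^2$. Hence for every estimator there is a $j$ with
$$
Q_j^n(E)\ge\frac1{d+1}-o(1),\qquad E=\big\{\|\hat\mu-\mu_j\|_2\ge\sigma\sqrt s\,\Delta\big\}.
$$
Here $E$ is an event on the labeled clean sample and the estimator's own randomness.

**The change of measure.** If $\varphi=1$, then $r_0=0$ and $P_j=Q_j$. Since $\delta\to0$, we have $P_j^n(E)>\delta$ eventually.

Suppose that $\varphi<1$, and let $\Lambda=\log(\mathrm dQ_j^n/\mathrm dP_j^n)$. Under $Q_j^n$, the variance of $\Lambda$ is $O(ns)$ and its mean is
$$
ns\Big[\eta_0K(u)-N\sum_k\log\big(1-\epsilon^2\langle\omega_j,e_k\rangle^2\big)+O(s)\Big]\le ns\big[\eta_0K(u)+r_1+O(s)\big]=ns\big[r_0+O(s)\big].
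$$
By Chebyshev's inequality, $\Lambda\le ns(r_0+o(1))$ with $Q_j^n$-probability $1-o(1)$. Thus
$$
P_j^n(E)\ge e^{-ns(r_0+o(1))}\Big(\frac1{d+1}-o(1)\Big).
$$
As $r/s\to1-\varphi>r_0$, this eventually exceeds $2e^{-nr}=\delta$.

None of the $o(1)$ terms depends on the estimator. So in both cases $\mathfrak M\ge\sigma\sqrt s\,\Delta$ eventually. Use (21) and let $\epsilon\to0$. ∎

### B.6 Proof of Corollary 3.4

By (3), we have $R_n+\sigma/\sqrt n\le2\sigma\sqrt{d/n}=o(\sigma\Theta_d)$ and $\Theta_d\to0$. Theorem 3.2 gives the upper bound.

For the lower bound, pass to a subsequence on which $d$ is constant or tends to infinity. The first case is Theorem 3.3. In the second, embed $\mathbb R^k$ in $\mathbb R^d$ for a fixed $k$, and project the estimator onto it. Theorem 3.3 and (8) give
$$
\liminf\frac{\mathfrak M}{\sigma\Theta_d}\ge\sqrt{\frac k{k+2}}.
$$
Let $k\to\infty$. ∎

### B.7 Proof of Theorem 3.5

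We first prove that, for all $x\in\mathbb R$ and $\gamma\ge0$,
$$
\frac{m\,(2x-H(x)+\gamma)}{1+\lambda\gamma}\le\min\Big\{m,\ \log\big(1+m[2x+H(x)/u+\gamma]\big)\Big\}. \tag{22}
$$
The bound by $m$ follows from $2x-H(x)\le1$ and $\lambda\ge1$. For the other bound, clipping $x$ to $[-1,1]$ does not decrease the left side and does not increase the logarithm. We may thus assume that $H(x)=x^2$.

If $\lambda=m$ or $2x-x^2+\gamma\ge0$, the left side is at most $(y+m\gamma)/(1+m\gamma)$ with $y=m(2x-x^2)$. Then (15) and (14) give the claim.

Otherwise $\lambda=1$ and $2x-x^2+\gamma<0$. Put $\theta=\sqrt{1+\gamma}$, $q=(1-x)/\theta$ and $x'=1-q$. Then $q>1$ and $x\le x'<0$. The left side of (22) equals $m(1-q^2)=m(2x'-x'^2)$, which by (14) is at most $\log(1+m[2x'+x'^2/u])$. Since $x^2\ge x'^2$ and $u\le1$,
$$
\Big(2x+\frac{x^2}u+\gamma\Big)-\Big(2x'+\frac{x'^2}u\Big)\ge2(x-x')+x^2-x'^2+\gamma=(\theta-1)\big[(\theta+1)(1+q^2)-4q\big]\ge0 .
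$$
This proves (22).

The first-order condition in (7) states that $\sum_iw_i\gamma_i\le\sum_iw_i\gamma^\star_i$ for all $\gamma\in\Gamma$. Apply it with $\gamma_i=H(x_i)$, where $x_i=x_f(Y_i)$, and then use (22):
$$
\begin{aligned}
\frac{2m}\tau\big(z^+(f)-z(f)\big)&=\frac mn\sum_i2w_ix_i\le\frac mn\sum_iw_i\big(2x_i-H(x_i)+\gamma_i^\star\big)\\
&\le\frac1n\sum_i\min\Big\{m,\ \log\big(1+m[2x_i+H(x_i)/u+\gamma_i^\star]\big)\Big\}.
\end{aligned} \tag{23}
$$
The last expression is a limit of values $\hat P\psi$ for tests with $t=m$. Each such test has oscillation at most $m-2\log u=M_\infty$. So the expression is at most $U_z(f)+\eta M_\infty$, and $z^+$ is an $\infty$-step. Proposition 2.3 completes the proof. ∎

## C Omitted proofs of Section 4

### C.1 Proof of Theorem 4.1

We use the following result of Diakonikolas, Kane and Pensia (2020). If $\eta+r\le c$, there is a polynomial-time estimator $z$ such that, in the present contamination model and with probability at least $1-\delta/2$,
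$$
\|z-\mu\|_2\le\rho:=C\Big(\sqrt{\operatorname{tr}\Sigma/n}+\sigma\sqrt{\eta+r}\Big).
$$

**The estimator.** Use the parameters of Section 2.2 with $d=\infty$. For a matrix $A\succeq0$ with $\operatorname{tr}A\le1$, let $\|y\|_A=\sqrt{y^\top Ay}$ and
$$
g_A(y)=H\big(\|y-z\|_A/\tau\big),\qquad\Phi(A)=\frac1n\sum_i\log\big(1+\lambda g_A(Y_i)\big).
$$
Since $t\mapsto H(\sqrt t)$ is concave, both $g_A(y)$ and $\Phi(A)$ are concave in $A$. The ellipsoid method finds $\hat A$ with $\Phi(\hat A)\ge\max\Phi-n^{-3}$ in time polynomial in the size of the input. We return
$$
\hat\mu=z+\frac1n\sum_iw_i(Y_i-z),\qquad w_i=\frac1{1+\lambda g_{\hat A}(Y_i)}.
$$

**Approximate optimality.** Let $A^\star$ be an exact maximizer. Concavity of $A\mapsto g_A$ and optimality of $A^\star$ give
$$
\frac1n\sum_i\frac{1+\lambda g_A(Y_i)}{1+\lambda g_{A^\star}(Y_i)}\le1\qquad\forall A. \tag{24}
$$
Let $q_i$ be the $i$-th ratio for $A=\hat A$. Then $\sum_i\kappa(q_i)\le-\sum_i\log q_i\le n^{-2}$. Since $\kappa(q)\ge(1-q)^2/2$ for $q\le1$, every $q_i$ is at least $1-\sqrt2/n$. With (24), this gives $\frac1n\sum_iw_i(1+\lambda g_A(Y_i))\le1+2/n$, and hence
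$$
\frac1n\sum_iw_ig_A(Y_i)\le\frac1n\sum_iw_ig_{\hat A}(Y_i)+\frac2n\qquad\forall A.
$$
For $\|f\|_2\le1$ we have $H(x_f)=g_{ff^\top}$. So (23) holds with $g_{\hat A}(Y_i)$ in place of $\gamma_i^\star$ and an extra term $2m/n$. This term adds $\tau/n\le3\sigma/\sqrt n$ to the error.

**The uniform event.** We repeat the derivation of (10)–(12) with the functions $g_A$ in place of $\mathcal G(z)$. They are nonnegative and satisfy (11), because $P\|\cdot-\mu\|_A^2\le\sigma^2$ and $\|\cdot\|_A\le\|\cdot\|_2$.

It remains to bound their Rademacher complexity, over all $A$ and all centers $z$ within distance $\rho$ of $\mu$. For $G\sim N(0,A)$ we have
$$
\|y-z\|_A=\sqrt{\pi/2}\;\mathbb E|\langle G,y-z\rangle|,\qquad\mathbb E\|G\|_2\le1 .
$$
Thus $\|\cdot-z\|_A/\tau$ is $\sqrt{\pi/2}$ times a mixture, of total mass at most one, of functions $|x|$ with $x\in\mathcal X$. Two applications of contraction bound the complexity of the functions $g_A$ by $2\sqrt{\pi/2}\,\varrho\le3\varrho$.

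Consequently (12) holds for $\hat\mu$ with probability at least $1-\delta$, with $72$ in place of $64$ and the extra term $3\sigma/\sqrt n$. Finally, $R_n\le\sqrt{\operatorname{tr}\Sigma/n}$ and $e\le\rho\le C\sigma\Theta_\infty+C\sqrt{\operatorname{tr}\Sigma/n}$. As in Appendix A.2, the minimum in (12) is at most $C(\sigma\Theta_\infty^3+\sqrt{\operatorname{tr}\Sigma/n})$. ∎
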